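\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}

\title{A Short Proof of Polyhedrality for Mixed Integer Bilevel\\
Linear Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tahernejad and Ralphs proved that the convex hull of the feasible region of a
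mixed integer bilevel linear optimization problem (MIBLP) is a rational
polyhedron, provided that the linear relaxation is bounded and the linking
variables are integer. Their proof rests on a general representability theorem
for bilevel sets and on Meyer's theorem. We give a proof of a few lines that
uses only the vertex description of a polytope. Once all integer variables of
both levels are fixed, the bilevel feasible points form a face of what remains
of the relaxation.

We then apply the same observation to unbounded problems. The convex hull need
not be closed in that case, but a direct argument shows that its closure is
still a rational polyhedron.
\end{abstract}

\section{Introduction}

In a bilevel optimization problem, a leader makes a decision and a follower
answers it by solving an optimization problem of their own. When all functions
are linear and some variables are integer, the problem is a \emph{mixed
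integer bilevel linear optimization problem} (MIBLP). Cutting-plane methods
for MIBLPs approximate the convex hull of the feasible region by linear
inequalities, so it is a basic question whether finitely many rational
inequalities describe this hull. For \emph{mixed integer linear optimization
problems} (MILPs), the answer is the theorem of \citet{Mey74}. For bounded
MIBLPs with integer linking variables, it is Theorem~1 of \citet{TahRal25},
the foundation of their theory of valid inequalities.

The statement is immediate when all variables are integer, since the feasible
region is then finite. For the mixed integer case, the only proof we know of
in the literature is the original one. It first shows that the feasible region
is closed. It then invokes the theorem of \citet{BasRyaSan21} that the closure
of a rational mixed integer bilevel set is a finite union of projections of
MILP feasible regions. Meyer's theorem is applied to each term, and the terms
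are combined by a result of \citet{Bal98}. Most of the work lies in the
representability theorem, whose proof uses Blair's formula for the MILP value
function and extends the Jeroslow--Lowe theory to strict inequalities.

The proof given here needs neither the closedness step nor these three
theorems. It combines two classical ideas. The first is to enumerate the
values of bounded integer variables. This is the usual treatment of bounded
MILPs, and it is applied to the leader's variables in existence proofs for
MIBLPs; see \citet[Section~4.1]{Sal25}, and \citet{VicSavJud96} for the early
work on existence and geometry. The second, which goes back to
\citet{BiaKar82}, is that the feasible region of a \emph{continuous} bilevel
linear problem is a union of faces of its relaxation. Our contribution is to
observe that this face property holds after the integer variables of
\emph{both} levels are fixed, even though the follower remains free to change
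theirs, and that the theorem needs nothing more.

Section~\ref{sec:miblp} fixes the notation, and Section~\ref{sec:conv}
contains the whole proof. Section~\ref{sec:unbounded} is a supplement on
unbounded problems and is not used in that proof.

\section{Mixed Integer Bilevel Optimization}\label{sec:miblp}

\subsection{Formulation}

We follow the notation of \citet{TahRal25}. The leader chooses $x \in X =
\Z_+^{r_1} \times \R_+^{n_1-r_1}$ and the follower chooses $y \in Y =
\Z_+^{r_2} \times \R_+^{n_2-r_2}$. All data are rational, and $n = n_1+n_2$.
The linear constraints of the two levels define
\[
\P_i(x) = \{y \in \R_+^{n_2} \mid G^i y \geq b^i - A^i x\}, \qquad i = 1,2.
\]
The linear and the mixed integer relaxation have the feasible regions
\[
\P = \{(x,y) \in \R_+^n \mid y \in \P_1(x) \cap \P_2(x)\}
\qquad\text{and}\qquad
\S = \P \cap (X \times Y).
\]
The \emph{follower's problem at $x$} is to minimize $d^2y$ over $\P_2(x) \cap
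Y$. Its set of optimal solutions, which may be empty, is denoted by
$\mathcal{R}(x)$. The MIBLP is to minimize $cx + d^1y$ over the \emph{bilevel
feasible region}
\[
\F = \{(x,y) \in \S \mid y \in \mathcal{R}(x)\}.
\]
The first-level constraints may involve $y$, but they are not part of the
follower's problem.

\subsection{Assumptions}

Each result below states which of the following assumptions it uses.

\begin{assumption}\label{as:bounded}
The polyhedron $\P$ is a bounded set.
\end{assumption}

\begin{assumption}\label{as:linking}
The set $L$ of indices of the nonzero columns of $A^2$ is contained in
$\{1,\dots,r_1\}$. That is, the \emph{linking variables} $x_L$ are integer.
\end{assumption}

These are Assumptions~1 and~3 of \citet{TahRal25}, exactly the hypotheses of
their Theorem~1.

\section{Convexification}\label{sec:conv}

The only result we quote in this section is the vertex description of a
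polytope \citep[Chapters~7 and~8]{Sch86}. A bounded rational polyhedron is the
convex hull of its vertices, which are rational and finite in number.
Conversely, the convex hull of a finite, possibly empty, set of rational
points is a rational polyhedron.

\begin{definition}
A \emph{slice} is a nonempty set obtained from $\P$ by fixing
$x_1,\dots,x_{r_1}$ and $y_1,\dots,y_{r_2}$ to integer values.
\end{definition}

The slices are rational polyhedra, and they partition $\S$.

\begin{proposition}\label{prop:face}
Under Assumption~\ref{as:linking}, if a point of $\F$ is a convex combination,
with positive weights, of points of its own slice, then all of those points
belong to $\F$.
\end{proposition}

\begin{proof}
Let $(x,y) = \sum_i \lambda_i (x^i,y^i)$ be the combination. The linking
variables are constant on a slice, so the follower's problem at each $x^i$ is
the same as at $x$. In this problem $y^i$ is feasible and $y$ is optimal, so
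$d^2y^i \geq d^2y$. Since $\sum_i \lambda_i d^2y^i = d^2y$ and all weights are
positive, equality holds for every $i$. Hence each $y^i$ is optimal, and
$(x^i,y^i) \in \F$.
\end{proof}

\begin{theorem}[\citealp{TahRal25}]\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:linking}, the convex hull of
$\F$ is a rational polyhedron.
\end{theorem}

\begin{proof}
Since $\P$ is bounded, there are finitely many slices and each is bounded.
Their vertices therefore form a finite set $V$ of rational points. Every point
of $\F$ is a convex combination, with positive weights, of some vertices of
its slice, and these vertices belong to $\F$ by Proposition~\ref{prop:face}.
Hence $\conv(\F) = \conv(\F \cap V)$, which is a rational polyhedron.
\end{proof}

\paragraph{Discussion.}
The proof also identifies the candidate vertices. We have $\conv(\S) =
\conv(V)$, and $V$ does not depend on either objective function. The only
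effect of the follower's optimality condition on the hull is to delete points
from $V$.

It is worth comparing this with a more obvious way to shorten the original
proof. One could fix only $x_L$, as \citet{TahRal25} do to prove closedness,
describe each piece of $\F$ by the additional constraint $d^2y \leq \varphi$,
where $\varphi$ is the follower's optimal value, and apply Meyer's theorem to
the pieces. One must then also know that $\varphi$ is rational. This is a
statement about a second MILP, whose feasible region can be unbounded even
when $\P$ is bounded, because the follower ignores the first-level
constraints. Proposition~\ref{prop:face} adds no constraint and compares only
points of a single slice, so this issue never arises. In fact, the proof is
valid for any real vector $d^2$.

\paragraph{Example.}
Assumption~\ref{as:linking} cannot be dropped, as an example of
\citet{KopQueRya10} shows. Let $x \in [0,1]$ be continuous, and let the
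follower minimize $y \in \Z_+$ subject to $x \leq y \leq 1$. Then $\F =
\{(0,0)\} \cup \{(x,1) \mid 0 < x \leq 1\}$. The point $(0,1)$ lies in the
closure of $\conv(\F)$ but not in $\conv(\F)$.

\section{Unbounded Problems}\label{sec:unbounded}

Theorem~\ref{thm:main} also fails without Assumption~\ref{as:bounded}. Let $x
\in \Z_+$, and let the follower minimize $-y$ over $y \in \Z_+$ subject to $y
\leq x$ and $y \leq 1$. Then
\[
\F = \{(0,0)\} \cup \{(t,1) \mid t = 1,2,\dots\}.
\]
The convex hull contains $(1,1/t)$ for every positive integer $t$, but not the
limit $(1,0)$. We now show that failure to be closed is the only obstruction.

Let
\[
\C = \{(w^x,w^y) \in \R_+^n \mid A^iw^x + G^iw^y \geq 0 \text{ for } i = 1,2\},
\]
so that $\P + \C \subseteq \P$. We quote two more standard results.
\begin{itemize}
\item \emph{The Minkowski--Weyl theorem} \citep[Chapters~7 and~8]{Sch86}. The
cone $\C$ is generated by finitely many integer vectors, and if $\P \neq
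\emptyset$, then $\P = K + \C$ for a polytope $K$. Conversely, $\conv(E) +
\cone(D)$ is a rational polyhedron for any finite sets $E$ and $D$ of rational
vectors, where $\cone(\emptyset) = \{0\}$.
\item \emph{The lemma of \citet{Dic13}.} Every subset of $\Z_+^k$ has finitely
many minimal elements in the componentwise order.
\end{itemize}

\begin{proposition}\label{prop:monotone}
If $z \in \S$, $w \in \C \cap \Z^n$, and $z + w \in \F$, then $z \in \F$.
\end{proposition}

\begin{proof}
Write $z = (x,y)$ and $w = (w^x,w^y)$. If $y^*$ is feasible for the follower
at $x$, then $y^* + w^y$ is feasible at $x + w^x$, where $y + w^y$ is optimal.
Hence $d^2(y + w^y) \leq d^2(y^* + w^y)$, that is, $d^2y \leq d^2y^*$.
\end{proof}

\begin{theorem}\label{thm:unbounded}
Suppose that Assumption~\ref{as:linking} holds and $\F \neq \emptyset$. Then
there are a finite set $E$ of rational points of $\F$ and a finite set $D
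\subseteq \Z^n$ such that
\begin{equation}\label{eqn:hull}
\cl(\conv(\F)) = \conv(E) + \cone(D).
\end{equation}
Furthermore, if $x_L$ is bounded on $\F$, then $\conv(\F)$ itself equals this
rational polyhedron.
\end{theorem}

\begin{proof}
Let the columns $w^1,\dots,w^k$ of an integer matrix $W$ generate $\C$, and
write $\P = K + \C$. Choose a bounded rational box $B \supseteq K + W[0,1]^k$.
Only finitely many slices $\Q$ meet $B$, so the vertices of the polytopes $\Q
\cap B$ form a finite set $U \subseteq \S$ of rational points. Put
\[
\F_0 = \F \cap \{u + W\mu \mid u \in U,\ \mu \in \Z_+^k\}.
\]

\emph{Step 1: $\F \subseteq \conv(\F_0)$.} Write $z \in \F$ as $q + W\nu$ with
$q \in K$ and $\nu \geq 0$, and let $\mu = \lfloor \nu \rfloor$. The point $z
- W\mu = q + W(\nu - \mu)$ lies in $\P \cap B$, and it lies in $\S$ because
$W\mu$ is integer. It is therefore a convex combination $\sum_i \lambda_i
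u^i$, with positive weights, of points $u^i \in U$ of its own slice. Then $z =
\sum_i \lambda_i (u^i + W\mu)$, and each $u^i + W\mu$ lies in the slice of
$z$. By Proposition~\ref{prop:face}, these points belong to $\F_0$.

\emph{Step 2: construction of $E$ and $D$.} For $u \in U$, let $I_u = \{\mu
\in \Z_+^k \mid u + W\mu \notin \F\}$. By Proposition~\ref{prop:monotone},
$I_u + \Z_+^k \subseteq I_u$. Thus $\mu \in I_u$ if and only if $\mu$
dominates a minimal element of $I_u$. By Dickson's lemma, some $N \in \Z_+$
bounds all coordinates of all minimal elements of the finitely many sets
$I_u$. With $\bar\mu_j = \min\{\mu_j,N\}$, it follows that
\begin{equation}\label{eqn:truncate}
u + W\mu \in \F \iff u + W\bar\mu \in \F
\qquad \forall u \in U,\ \mu \in \Z_+^k.
\end{equation}
Define
\begin{align*}
E &= \F \cap \{u + W\mu \mid u \in U,\ \mu \in \{0,\dots,N\}^k\},\\
D &= \{w^j \mid \text{there is a point $z$ with $z + tw^j \in \F$ for all
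$t \in \Z_+$}\}.
\end{align*}
Let $u + W\mu \in \F_0$. By~\eqref{eqn:truncate}, $u + W\bar\mu \in E$. If
$\mu_j > N$, then increasing $\mu_j$ leaves $\bar\mu$ unchanged, so $w^j \in
D$, again by~\eqref{eqn:truncate}. Hence $\F_0 \subseteq E + \cone(D)$. As the
right-hand side of~\eqref{eqn:hull} is closed and convex, Step~1 shows that it
contains the left-hand side.

\emph{Step 3: the reverse inclusion.} Let $w \in D$, with $z$ as in the
definition of $D$. For $p \in \cl(\conv(\F))$ and $s \geq 0$, letting $t$ run
through the integers greater than $s$ gives
\[
p + sw = \lim_{t \to \infty}
\left[\left(1 - \frac{s}{t}\right)p + \frac{s}{t}(z + tw)\right]
\in \cl(\conv(\F)).
\]
Since $E \subseteq \F$, this proves~\eqref{eqn:hull}.

Finally, suppose that $x_L$ is bounded on $\F$, and let $w$ and $z$ be as in
Step~3. Then $w^x_L = 0$, so adding $w$ to a point does not change the
follower's problem. Because $z$ and $z + w$ both belong to $\F$, we have
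$d^2w^y = 0$. Together with $\S + w \subseteq \S$, these two facts give $\F +
w \subseteq \F$. Thus $\conv(\F) + sw \subseteq \conv(\F)$ for all $s \in
\Z_+$, and by convexity for all real $s \geq 0$. Hence $\conv(E) + \cone(D)
\subseteq \conv(\F)$.
\end{proof}

This also yields Theorem~2 of \citet{TahRal25}, including the attainment of
the minimum, for which they cite \citet{VicSavJud96}.

\begin{corollary}
Under Assumption~\ref{as:linking}, if $\F \neq \emptyset$ and $cx + d^1y$ is
bounded below on $\F$, then its minima over $\F$ and over $\conv(\F)$ exist
and are equal.
\end{corollary}

\begin{proof}
A lower bound on $\F$ is also one on the polyhedron~\eqref{eqn:hull}, so the
objective is nonnegative on $D$. Its minimum over that polyhedron is therefore
attained in $E \subseteq \F$.
\end{proof}

\paragraph{Discussion.}
The polyhedrality of $\cl(\conv(\F))$ can also be deduced from the theorem of
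\citet{BasRyaSan21}, so what Theorem~\ref{thm:unbounded} offers is mainly a
direct proof. The rounding in Step~1 is the standard device for proving
Meyer's theorem, which for nonnegative variables is the case $A^2 = 0$, $d^2 =
0$. Applying Dickson's lemma to non-optimal solutions is an idea from the
theory of test sets for integer optimization \citep{Tho95}. For pure integer
bilevel problems, \citet{SugCar26} use test sets to write $\F$ as a finite
union of sets of integer points of polyhedra. They also obtain bounds on
encoding size, which our argument does not give.

\section{Conclusions}

The convex hull of the feasible region of a bounded MIBLP with integer linking
variables is a rational polyhedron for the same elementary reason as in a
bounded MILP: it is generated by vertices of finitely many slices. The only
bilevel ingredient is that feasible responses to one and the same follower's
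problem must all be optimal if a positively weighted average of them is.
Combined with Dickson's lemma, the same fact describes the closed convex hull
in the unbounded case.

\end{document}
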